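\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[Nonlinear characterizations of reflexivity]{The number of functions needed in nonlinear characterizations of reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Zhang and Guo showed that a Banach space is reflexive iff every coercive convex Lipschitz function on it attains its infimum. We ask how many functions are needed if they are fixed in advance on a space $E$ and have to recognize the reflexive ones among all closed subspaces of $E$. For separable $E$ we prove that countably many lower semicontinuous coercive convex functions suffice iff $E$ has the Radon--Nikod\'ym property and a separable dual. The same condition governs the recognition of the weakly compact sets among the bounded closed convex sets. If norm continuous weakly lower semicontinuous functions are admitted for the latter task, the point of continuity property replaces the Radon--Nikod\'ym property. The least number of convex functions that recognize the reflexive subspaces is $\aleph_1$ for $c_0$ and the continuum for $C[0,1]$. In contrast, every normed space carries one coercive Lipschitz function that attains its infimum on a linear subspace iff the subspace is finite dimensional.
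\end{abstract}

\maketitle

\section{Introduction and the main results}

All spaces in this paper are real, and $\N=\{1,2,\dots\}$. The closed unit balls of a Banach space $E$ and of its bidual are denoted by $B$ and $B^{**}$. A \emph{subspace} of a Banach space is a closed linear subspace. The bidual of a subspace $H$ is identified with the weak$^*$ closure of $H$ in $E^{**}$. Countable sets may be finite, and $\mathfrak c$ is the cardinality of the continuum.

We use the following terminology for a function $f:E\to(-\infty,+\infty]$.
\begin{enumerate}[(1)]
\item $f$ is \emph{l.s.c}, \emph{w.l.s.c} or \emph{s.w.l.s.c} if its sublevel sets $\{f\le c\}$, $c\in\R$, are respectively closed, weakly closed or sequentially weakly closed. For convex $f$ the three notions agree.
\item $f$ is \emph{coercive} if its sublevel sets are bounded.
\item $f$ \emph{attains its infimum on} a set $A$ if some $a\in A$ satisfies $f(a)\le f(x)$ for all $x\in A$. This includes the case where $A\ne\emptyset$ and $f\equiv+\infty$ on $A$.
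\item $f\in\Gamma(E)$ means that $f$ is l.s.c, coercive and convex. We admit the constant $+\infty$, so that this class is stable under restriction to subspaces.
\end{enumerate}

By the direct method of the calculus of variations, a coercive s.w.l.s.c function on a reflexive space has a minimizer. James' theorem \cite{J1}, according to which every nonreflexive Banach space has a functional that does not attain its norm, is the source of the converse statements. Tang, Zhang and Guo \cite{TZG} examined many forms of the direct method and found that each of them characterizes the underlying space. We recall the part of their work that concerns us.

\begin{prop}[{\cite[Theorems 1.7 and 1.8]{TZG}}]\label{p:refl}
For a Banach space $Y$ the following statements are equivalent:
\begin{enumerate}[(1)]
\item $Y$ is reflexive.
\item Every coercive s.w.l.s.c function on $Y$ attains its infimum.
\item Every coercive convex Lipschitz function on $Y$ attains its infimum.
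\end{enumerate}
\end{prop}

\begin{prop}[{\cite[Theorem 1.9]{TZG}}]\label{p:fin}
A normed space is finite dimensional iff every coercive Lipschitz function on it attains its infimum.
\end{prop}

Passing from (2) to (3) in Proposition \ref{p:refl} reduces the class of functions that have to be inspected. Our purpose is to find out how far the reduction can go. For one given nonreflexive space a single well chosen function is enough, so the functions must be chosen before the space to be tested. We therefore fix a Banach space $E$ and say that a family $\mathcal F$ of functions on $E$
\begin{enumerate}[(1)]
\item \emph{tests reflexivity} if a subspace $Y$ of $E$ is reflexive exactly when every $f\in\mathcal F$ attains its infimum on $Y$;
\item \emph{tests weak compactness} if a nonempty bounded closed convex set $C\subset E$ is weakly compact exactly when every $f\in\mathcal F$ attains its infimum on $C$.
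\end{enumerate}
When the functions are coercive and s.w.l.s.c, reflexive subspaces and weakly compact sets pass these tests automatically.

Let $\tau(E)$ be the least cardinality of a subfamily of $\Gamma(E)$ that tests reflexivity. Such a subfamily exists. Indeed, consider the coercive convex Lipschitz functions
\begin{equation}\label{e:james}
h_g(x)=\max\{\|x\|,1\}-g(x),\qquad g\in E^*,\ \|g\|<1 .
\end{equation}
If $Y$ is not reflexive, the theorems of James and Hahn--Banach give such a $g$ for which $g|_Y$ does not attain its norm, and then $\inf_Yh_g=1-\|g|_Y\|$ is not attained. In particular $\tau(E)\le\mathfrak c$ for separable $E$. The next example shows that a small part of this family may be enough, and that it matters whether convexity is required.

\begin{exam}\label{ex:c0}
Let $Y$ be an infinite dimensional subspace of $c_0$. For $N\in\N$ choose $y_N\in Y$ with $\|y_N\|=1/2$ and $y_N(k)=0$ for $k\le N$. For $x\in c_0$ choose $N(x)$ such that $|x(k)|\le1/2$ for $k>N(x)$. Then
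\begin{equation}\label{e:flat}
\max\{\|x\pm y_{N(x)}\|,1\}=\max\{\|x\|,1\}.
\end{equation}

Let $\Lambda\subset(0,1/2)$ be any uncountable set, and put $g_\lambda(x)=\sum_{k\ge1}\lambda^kx(k)$. Suppose that $h_{g_\lambda}$ attains its infimum on $Y$ at $x_\lambda$ for every $\lambda\in\Lambda$. By \eqref{e:flat}, $g_\lambda(y_{N(x_\lambda)})=0$. Infinitely many $\lambda$ have the same value $N=N(x_\lambda)$, so the power series $\sum_ky_N(k)\lambda^k$ has infinitely many zeros in $[0,1/2]$. This is impossible, as $y_N\ne0$. Hence $\{h_{g_\lambda}:\lambda\in\Lambda\}$ tests reflexivity, and $\tau(c_0)\le\aleph_1$. This use of geometric sequences goes back to Klee \cite{Kl}; compare \cite[Lemma 2.5]{KLMW}.

Next put $q(x)=(\sum_{k\ge1}4^{-k}x(k)^2)^{1/2}$ and $f(x)=\max\{\|x\|,1\}-q(x)$. Since $q\le\|\cdot\|/\sqrt3$ and $q$ is weakly continuous on bounded sets, $f$ is coercive, Lipschitz and w.l.s.c. By \eqref{e:flat} and the parallelogram law, one of the two values $f(x\pm y_{N(x)})$ is less than $f(x)$. So this one nonconvex function tests reflexivity in $c_0$.
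\end{exam}

There are many refinements of James' theorem. Some use the linear perturbations of one nonlinear function \cite{OR,SR}, and others use only the functionals satisfying a geometric condition \cite{COP}; see the exposition \cite{MW}. These families are uncountable. In the opposite direction, Bossard \cite{Bo} proved that the reflexive spaces form a coanalytic non-Borel class. One can deduce from this that no countable family of continuous functions tests reflexivity in the universal space $C[0,1]$. That is the closest lower bound known to us. The method gives nothing for $c_0$ or $\ell_1$, whose reflexive subspaces are the finite dimensional ones and so form a Borel class.

Recall that $E$ has the \emph{Radon--Nikod\'ym property} (RNP) iff each nonempty bounded closed convex subset of $E$ has nonempty open slices of arbitrarily small diameter. Equivalently, each bounded operator $L_1[0,1]\to E$ is given by integration against a bounded strongly measurable function \cite{DU}. The space $E$ has the weaker \emph{point of continuity property} (PCP) if, on each nonempty bounded weakly closed subset, the identity map has a point of weak-to-norm continuity.

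We now state the main results. Theorem \ref{t:convex}, the central one, treats convex functions, and Theorem \ref{t:nonconvex} treats nonconvex ones. Theorem \ref{t:numbers} gives lower bounds and exact values for $\tau(E)$. Theorem \ref{t:finite} concerns Proposition \ref{p:fin}.

\begin{thm}\label{t:convex}
For a separable Banach space $E$ the following statements are equivalent:
\begin{enumerate}[(1)]
\item $E$ has the RNP and $E^*$ is separable.
\item There are countably many coercive convex Lipschitz functions on $E$ such that, whenever all of them attain their infima on a set $A\subset E$, the bounded subsets of $A$ are relatively weakly compact.
\item Some countable subfamily of $\Gamma(E)$ tests weak compactness.
\item Some countable subfamily of $\Gamma(E)$ tests reflexivity.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:nonconvex}
For a separable Banach space $E$ the following statements are equivalent:
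\begin{enumerate}[(1)]
\item $E$ has the PCP and $E^*$ is separable.
\item There are countably many coercive w.l.s.c Lipschitz functions on $E$ such that, whenever all of them attain their infima on a set $A\subset E$, the bounded subsets of $A$ are relatively weakly compact.
\item Some countable family of norm continuous w.l.s.c functions $E\to\R$ tests weak compactness.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:numbers}
The following statements hold:
\begin{enumerate}[(1)]
\item For every nonreflexive Banach space $E$, separable or not, $\tau(E)$ is infinite. It is uncountable unless both $E$ and $E^*$ have the RNP.
\item $\tau(c_0)=\aleph_1$.
\item $\tau(C[0,1])=\mathfrak c$. Moreover, given fewer than $\mathfrak c$ coercive s.w.l.s.c functions on $C[0,1]$, not necessarily convex or continuous, there is a nonreflexive subspace on which all of them attain their infima.
\end{enumerate}
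\end{thm}

\begin{thm}\label{t:finite}
Every normed space $E$ carries a coercive Lipschitz function that attains its infimum on a linear subspace $Y\subset E$, closed or not, iff $Y$ is finite dimensional.
\end{thm}

\begin{cor}\label{c:JT}
There is a separable Banach space on which countably many coercive w.l.s.c Lipschitz functions test both reflexivity and weak compactness, whereas no countable family of l.s.c coercive convex functions tests either.
\end{cor}

A nonreflexive space with separable bidual, such as James' quasi-reflexive space, satisfies (1) of Theorem \ref{t:convex} and hence has $\tau(E)=\aleph_0$. Thus each of the values $\aleph_0$, $\aleph_1$ and $\mathfrak c$ occurs, without any additional set-theoretic hypothesis.

The implications $(1)\Rightarrow(2)$ in Theorems \ref{t:convex} and \ref{t:nonconvex} follow quickly from known descriptions of $E^{**}\setminus E$, due to Ghoussoub and Maurey \cite{GM1,GM2} and to Edgar and Wheeler \cite{EW}. Our contribution to these theorems lies in the lower bounds, above all $(4)\Rightarrow(1)$ of Theorem \ref{t:convex}. There we construct a subspace by successive hyperplane cuts, each of which forces one more function to attain its infimum. The difficulty is to keep the intersection nonreflexive, since $E$ may be saturated with reflexive subspaces. We do so by carrying a point of $E^{**}\setminus E$ through all the cuts.

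Section \ref{s:prel} contains the cutting lemma and the facts about the bidual that we need. Section \ref{s:proofs} contains the proofs of the main results, followed by two remarks on their hypotheses.

\section{Preliminaries on convex functions and weak$^*$ compact sets}\label{s:prel}

Let $H$ be a subspace of a Banach space $E$, and suppose that $f\in\Gamma(E)$ does not attain its infimum on $H$. Then $\inf_Hf<+\infty$, and we put
\[
K(f,H)=\bigcap_{c\in\R,\ c>\inf_Hf}\overline{\{x\in H:f(x)\le c\}}^{\,w^*}\subset H^{**}.
\]
This set is weak$^*$ compact and convex. It is disjoint from $E$: the sublevel sets are weakly closed, so a point of $K(f,H)\cap E$ would minimize $f$ on $H$.

The following lemma is the main tool. It says that $K(f,H)$ is the only obstacle to a cut that produces a minimizer and nearly preserves a given point of the bidual.

\begin{lem}\label{l:cut}
Suppose that $f\in\Gamma(E)$ does not attain its infimum on the subspace $H$. Let $F\subset H$ be a finite dimensional subspace and let $z\in H^{**}$ satisfy
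\[
K(f,H)\cap(F+\R z)=\emptyset .
\]
Then for each $\varepsilon>0$ there is $u\in H^*$ with $\|u\|=1$, $u|_F=0$ and $|z(u)|<\varepsilon$ such that $f$ attains its infimum on $\ker u$.
\end{lem}

\begin{proof}
Put $W=F+\R z$, and let $V\subset H^*$ consist of the functionals annihilated by $W$. Being finite dimensional, $W$ is weak$^*$ closed. By compactness there is a real $c>\inf_Hf$ such that the weak$^*$ closure of
\[
L=\{x\in H:f(x)\le c\}
\]
misses $W$. The separation theorem gives $u_1\in V$ with $\inf_Lu_1>0$. Note that $L$ lies in no finite dimensional space, since otherwise it would be compact and $f$ would attain its infimum on $H$.

Suppose first that every $x\in\ker u_1$ with $f(x)<+\infty$ belongs to $W$. Then the sublevel sets of $f|_{\ker u_1}$ are compact, and $u=u_1/\|u_1\|$ has the required properties.

Otherwise fix $w\in\ker u_1\setminus W$ with $f(w)<+\infty$. Some element of $V$ is negative at $w$. As $L$ is bounded, adding a small multiple of this element to $u_1$ and rescaling gives
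\[
u_0\in V,\qquad u_0\ge1\ \text{ on }L,\qquad u_0(w)<0 .
\]
Since $L\not\subset W+\R w$, there is also $v\in V$ with $v(w)=0$ that is negative at some point of $L$.

Let $C=\{x/u_0(x):x\in L\}$. This set is bounded. It is convex, being the intersection of the convex cone generated by $L$ with the hyperplane $\{u_0=1\}$. It is also closed: if $x_k\in L$ and $x_k/u_0(x_k)\to p$, then along a subsequence $u_0(x_k)\to t\ge1$, so that $tp\in L$ and $p\in C$. For $v'\in H^*$ put $m(v')=\inf_Cv'$. The function $m$ is norm continuous, and $m(v)<0$.

Because $F$ is finite dimensional, the image of $C$ in $H/F$ is again bounded, closed and convex. By the Bishop--Phelps theorem \cite{BP}, the functionals that attain their infimum on such a set are norm dense in the dual. Hence there are $v_k\in H^*$, vanishing on $F$ and attaining their infima on $C$, such that $v_k\to v$. Then
\[
v_k-m(v_k)u_0\longrightarrow v-m(v)u_0\in V,
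\]
and the limit takes the negative value $-m(v)u_0(w)$ at $w$. In particular it is nonzero. So for large $k$ the normalization $u$ of $v_k-m(v_k)u_0$ satisfies $u|_F=0$, $|z(u)|<\varepsilon$ and $u(w)<0$. Moreover $\min_Cu=0$. Therefore $u\ge0$ on $L$, and $u(y)=0$ for some $y\in L$.

Suppose that $x\in\ker u$ and $f(x)<c$. Since $f(w)<+\infty$, the point $(1-t)x+tw$ lies in $L$ for small $t>0$. But $u$ is negative there, a contradiction. Thus $f\ge c\ge f(y)$ on $\ker u$, and $y$ is the desired minimizer.
\end{proof}

By a \emph{pair} $(F,H)$ we mean subspaces $F\subset H$ of $E$ such that $F$ has finite dimension and $H$ has finite codimension. A pair $(F',H')$ \emph{refines} $(F,H)$ if $F\subset F'\subset H'\subset H$. The pair $(F,H)$ \emph{settles} $f$ if $f$ attains its infimum on $H$ at a point of $F$. In that case $f$ attains its infimum on every $Y$ with $F\subset Y\subset H$.

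\begin{cor}\label{c:settle}
For every $f\in\Gamma(E)$, each pair has a refinement that settles $f$.
\end{cor}

\begin{proof}
Let $(F,H)$ be a pair. If $f$ attains its infimum on $H$, put $H'=H$. If not, apply Lemma \ref{l:cut} with $z=0$ and put $H'=\ker u$. In both cases adjoin to $F$ a minimizer of $f$ on $H'$.
\end{proof}

Call a subset of $E^{**}$ \emph{thin} if it can be covered by countably many weak$^*$ compact convex sets disjoint from $E$. The connection between such coverings and the RNP is due to Ghoussoub and Maurey \cite{GM1,GM2}. We include a proof of the form of their result that we use.

\begin{lem}\label{l:GM}
Let $E^*$ be separable. Then $E$ has the RNP iff $E^{**}\setminus E$ is thin.
\end{lem}

\begin{proof}
The ball $B^{**}$ is weak$^*$ compact and metrizable. Assume the RNP. It suffices to show that $N=\{z\in B^{**}:d(z,E)>\varepsilon\}$ is thin for each $\varepsilon>0$. The weak$^*$ compact convex sets $C\subset B^{**}$ for which $N\setminus C$ is thin form a family that contains $B^{**}$ and is closed under countable intersections. By second countability, this family has a least member $C_0$.

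Suppose that $C_0\cap E\ne\emptyset$, and take a nonempty slice $S=\{x\in C_0\cap E:g(x)>\alpha\}$ of diameter at most $\varepsilon$, where $g\in E^*$. The weak$^*$ closure of $S$ misses $N$. Hence each $z\in N\cap C_0$ with $z(g)>\alpha$ has a weak$^*$ closed convex neighbourhood $U\subset\{g>\alpha\}$ that misses $S$, and then $U\cap C_0$ is disjoint from $E$. By the Lindel\"of property, these points $z$ form a thin set. So $C_0\cap\{g\le\alpha\}$ belongs to the family, contrary to minimality. Thus $C_0\cap E=\emptyset$, and $N$ is thin.

Conversely, let $E^{**}\setminus E$ be thin and let $T:L_1[0,1]\to E$ have norm at most one. Choose representatives of $T^*g\in L_\infty$ for $g$ in a countable dense rational subspace of $E^*$. After discarding a null set they define a map $\phi:[0,1]\to B^{**}$ such that $T^*g=\phi(\cdot)(g)$ almost everywhere, for each $g\in E^*$. This map is measurable for the weak$^*$ Borel sets.

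Let $K$ be weak$^*$ compact, convex and disjoint from $E$. If $A=\phi^{-1}(K)$ had measure $|A|>0$, the separation theorem would give $T(1_A)/|A|\in K\cap E$. Hence $\phi$ takes its values in $E$ almost everywhere. By Pettis' theorem $\phi$ is strongly measurable, and it represents $T$.
\end{proof}

When $E^*$ is separable, we fix a dense sequence $(g_i)$ in its unit ball and put
\[
|z|=\sum_{i\ge1}2^{-i}|z(g_i)|,\qquad z\in E^{**}.
\]
This norm satisfies $|z|\le\|z\|$ and induces the weak$^*$ topology on bounded sets.

\begin{lem}\label{l:test}
Let $E^*$ be separable, let $K\subset E^{**}\setminus E$ be nonempty and weak$^*$ compact, and let $m\in\N$. Put
\[
f_{K,m}(x)=\max\{\|x\|-m,0\}+\min_{z\in K}|x-z|,\qquad x\in E .
\]
Then the following statements hold:
\begin{enumerate}[(1)]
\item $f_{K,m}$ is strictly positive, coercive, Lipschitz and w.l.s.c. It is convex if $K$ is convex.
\item If $A\subset E$ and the weak$^*$ closure of $A\cap mB$ meets $K$, then $\inf_Af_{K,m}=0$. So this infimum is not attained.
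\end{enumerate}
\end{lem}

\begin{proof}
The second term is the $|\cdot|$-distance to $K$. On $E^{**}$ it is $1$-Lipschitz, it is weak$^*$ continuous on bounded sets, it vanishes exactly on $K$, and it is convex if $K$ is convex. The first term is convex, Lipschitz and coercive, and it vanishes on $mB$. In particular each sublevel set of $f_{K,m}$ is a weakly closed subset of a closed ball. Both statements follow.
\end{proof}

We end with a standard observation.

\begin{lem}\label{l:countable}
If $E$ is separable and $f$ is w.l.s.c on $E$, there is a countable set $Z\subset E^*$ such that $f$ is lower semicontinuous for the topology $\sigma(E,Z)$ of pointwise convergence on $Z$.
\end{lem}

\begin{proof}
For rational $r$, the set $\{f>r\}$ is a union of finite intersections of open half-spaces. Countably many of these intersections suffice, because the norm topology is second countable. Let $Z$ consist of all the functionals that occur.
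\end{proof}

\section{Proofs of the main results and some remarks}\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{t:convex}]
$(1)\Rightarrow(2)$. By Lemma \ref{l:GM}, $E^{**}\setminus E$ is the union of a countable family $\mathcal K$ of nonempty weak$^*$ compact convex sets. Take the functions $f_{K,m}$ with $K\in\mathcal K$ and $m\in\N$. If $A\cap mB$ is not relatively weakly compact, its weak$^*$ closure meets some $K\in\mathcal K$. By Lemma \ref{l:test}, $f_{K,m}$ does not attain its infimum on $A$.

$(2)\Rightarrow(3)$ holds because closed convex sets are weakly closed.

$(3)\Rightarrow(4)$. Redefine each function to be $+\infty$ outside $B$. The new function attains its infimum on a subspace $Y$ iff the old one does so on $Y\cap B$, and $Y$ is reflexive iff $Y\cap B$ is weakly compact.

$(4)\Rightarrow(1)$. Suppose that (1) fails, and let $(f_n)$ be any sequence in $\Gamma(E)$. We construct a nonreflexive subspace on which every $f_n$ attains its infimum.

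\emph{Step 1: a countable set of pairs.} To each pair $(F,H)$ assign the following countably many refinements.
\begin{enumerate}[(a)]
\item The pairs $(F+\R x,H)$, where $x$ runs through a countable dense subset of $H$.
\item For each $n$ such that $f_n$ attains its infimum on $H$, one refinement $(F',H)$ that settles $f_n$.
\item For each other $n$, let $G$ be the set of all $u\in H^*$ such that $\|u\|=1$, $u|_F=0$ and $f_n$ attains its infimum on $\ker u$. It is nonempty by Lemma \ref{l:cut} with $z=0$. Choose a nonempty countable set $G_0\subset G$, taking it norm dense in $G$ if $E^*$ is separable. For each $u\in G_0$ assign one refinement $(F',\ker u)$ that settles $f_n$.
\end{enumerate}
Let $\mathcal P$ be the smallest set of pairs that contains $(\{0\},E)$ and is closed under these assignments. It is countable. Let $D$ be the algebraic linear span of all the spaces $F$ with $(F,H)\in\mathcal P$. Then $D$ has countable dimension, and by (a), $D\cap H$ is dense in $H$ whenever $(F,H)\in\mathcal P$.

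\emph{Step 2: a point of the bidual.} We claim that there are $z\in E^{**}\setminus E$ and a set $M$, with $z\in M\subset z+E$, having the following property.
\begin{enumerate}
\item[$(*)$] If $(F,H)\in\mathcal P$, $z'\in M\cap H^{**}$, $n\in\N$ and $\varepsilon>0$, then there are a refinement $(F',H')\in\mathcal P$ of $(F,H)$ that settles $f_n$ and a point $z''\in M\cap(H')^{**}$ with $\|z''-z'\|<\varepsilon$.
\end{enumerate}

Suppose first that $E^*$ is not separable. The finite dimensional spaces $H^\perp$ with $(F,H)\in\mathcal P$, together with a sequence of functionals separating the points of $E$, span a separable subspace of $E^*$. Choose a nonzero $z\in E^{**}$ that annihilates it. Then $z\notin E$, and $z\in H^{**}$ for every $(F,H)\in\mathcal P$. So $(*)$ holds with $M=\{z\}$, by (b) and (c).

Suppose now that $E^*$ is separable. Then $E$ fails the RNP, and by Lemma \ref{l:GM} the set $E^{**}\setminus E$ is not thin. Let $\mathcal K$ be the countable family of all sets $K(f_n,H)$ such that $(F,H)\in\mathcal P$ and $f_n$ does not attain its infimum on $H$. Write $D$ as a countable union of norm compact convex sets $Q_i$. For $K\in\mathcal K$ and $i,j\in\N$, the two sets
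\[
Q_i\pm\{tk: 1/j\le t\le j,\ k\in K\}
\]
are weak$^*$ compact, convex and disjoint from $E$. Choose $z\in E^{**}\setminus E$ outside all of them. Then
\begin{equation}\label{e:avoid}
K\cap(D+\R z)=\emptyset\qquad\text{for every }K\in\mathcal K .
\end{equation}
Indeed, if $k=d+tz$ with $k\in K$ and $d\in D$, then $t\ne0$, and $z=(k-d)/t$ lies in one of the excluded sets.

Put $M=z+D$, and let the data of $(*)$ be given. If $f_n$ attains its infimum on $H$, use (b) and take $z''=z'$. Otherwise, since $F+\R z'\subset D+\R z$, \eqref{e:avoid} and Lemma \ref{l:cut} give $u\in G$ with $|z'(u)|<\varepsilon/2$. By density we may take $u\in G_0$. Choose $e\in D\cap H$ with $u(e)=1$ and $\|e\|<2$. The refinement $(F',\ker u)$ from (c) and the point $z''=z'-z'(u)e$ satisfy $(*)$. This proves the claim.

\emph{Step 3: the subspace.} The space $E+\R z$ is separable, so some sequence $(x_i^*)$ in $E^*$ separates its points. Put $(F_0,H_0)=(\{0\},E)$ and $z_0=z$. Suppose that $(F_{n-1},H_{n-1})\in\mathcal P$ and $z_{n-1}\in M\cap H_{n-1}^{**}$ have been chosen. By $(*)$ there are a refinement $(F',H_n)\in\mathcal P$ that settles $f_n$ and a point $z_n\in M\cap H_n^{**}$ with $\|z_n-z_{n-1}\|<2^{-n}$. In particular $\|z_n\|<\|z\|+1$. By Goldstine's theorem, the points $x\in H_n$ with
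\begin{equation}\label{e:gold}
\|x\|<\|z\|+1,\qquad |x_i^*(x)-z_n(x_i^*)|<1/n\quad(i\le n)
\end{equation}
form a nonempty open subset of $H_n$. By (a) we can choose such a point $x_n$ so that $(F_n,H_n)\in\mathcal P$, where $F_n=F'+\R x_n$. This completes the recursion.

Let $Y=\bigcap_nH_n$. Since $F_n\subset Y\subset H_n$ and $(F_n,H_n)$ settles $f_n$, every $f_n$ attains its infimum on $Y$. The sequence $(z_n)$ converges in norm to a point $z_\infty\in z+E$. If $Y$ were reflexive, a subsequence of the bounded sequence $(x_n)\subset Y$ would converge weakly to some $x\in E$. By \eqref{e:gold}, all the $x_i^*$ would vanish at $z_\infty-x\in E+\R z$. Then $z_\infty=x$, which contradicts $z\notin E$. So $Y$ is not reflexive, and (4) fails.
\end{proof}

Lemma \ref{l:cut} has no counterpart for nonconvex functions, as Example \ref{ex:c0} shows. For Theorem \ref{t:nonconvex} we argue by descriptive complexity instead, in the spirit of \cite{Bo}. We need three known results. The first is due to Edgar and Wheeler \cite{EW}, and the other two to Hurewicz; see \cite[Sections 21.F, 27.B and 33.B]{Ke}.
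\begin{enumerate}[(i)]
\item For separable $E$, the ball $B$ is a Polish space in the weak topology iff $E$ has the PCP and $E^*$ is separable.
\item If a Borel subset $X$ of a Polish space is not a $G_\delta$ set, then there is a copy $P$ of the Cantor set in that space such that $P\cap X$ is countable and dense in $P$.
\item If $Q$ is a countable dense subset of a Cantor set $P$, then $\{K:K\subset Q\}$ is not analytic in the space $\mathcal H(P)$ of nonempty compact subsets of $P$ with the Hausdorff metric.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{t:nonconvex}]
$(1)\Rightarrow(2)$. By (i), $B$ is a $G_\delta$ subset of the compact metrizable space $B^{**}$. So $E^{**}\setminus E$ is a countable union of weak$^*$ compact sets, and Lemma \ref{l:test} applies as before.

$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Let $\mathcal F$ be a family as in (3). We first show that $E^*$ is separable. By Lemma \ref{l:countable}, there is a countable set $Z\subset E^*$ that separates the points of $E$ and makes every $f\in\mathcal F$ lower semicontinuous for $\sigma(E,Z)$. If $E^*$ is not separable, some $z\in E^{**}$ of norm one annihilates $Z$. Take $g\in E^*$ with $z(g)>1$. Goldstine's theorem gives $x_k\in B$ such that $g(x_k)>1$ and $x_k\to0$ in $\sigma(E,Z)$.

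The set $\Delta=\{(a_k):a_k\ge0,\ \sum_k a_k\le1\}$ is compact in the product topology, and the map $(a_k)\mapsto\sum_ka_kx_k$ is continuous from $\Delta$ to $(E,\sigma(E,Z))$. Its range $C$ is therefore bounded, convex and $\sigma(E,Z)$-compact. Hence $C$ is norm closed, and every $f\in\mathcal F$ attains its infimum on $C$. But $C$ is not weakly compact, because a weak cluster point $x$ of $(x_k)$ would satisfy both $x=0$ and $g(x)\ge1$. This contradiction shows that $E^*$ is separable.

Suppose next that $E$ fails the PCP. By (i), $B$ is not a $G_\delta$ subset of $B^{**}$. It is a Borel subset, since $B=\bigcap_k\bigcup_j(d_j+k^{-1}B^{**})$ for any norm dense sequence $(d_j)$ in $B$. By (ii) there is a weak$^*$ Cantor set $P\subset B^{**}$ in which $Q=P\cap E$ is countable and dense. Let $\rho$ be the metric on $P$ given by $|\cdot|$. For each $k$ choose a finite set $Q_k\subset Q$ such that $\rho(p,Q_k)<1/k$ for all $p\in P$. For $K\in\mathcal H(P)$ put
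\[
A(K)=\bigcup_k\{q\in Q_k:\rho(q,K)<1/k\},
\]
and let $C(K)$ be the closed convex hull of $A(K)$ in $E$. The weak$^*$ closure of $A(K)$ is $A(K)\cup K$. By Krein's theorem on closed convex hulls, $C(K)$ is thus weakly compact iff $K\subset Q$.

Enumerate the rational convex combinations of points of $Q$ as $(y_l)$. Let $O_l$ be the set of those $K$ for which $y_l$ is a rational convex combination of points of $A(K)$. Each $O_l$ is open in $\mathcal H(P)$, and $\{y_l:K\in O_l\}$ is a dense subset of $C(K)$. So a norm continuous function $f$ attains its infimum on $C(K)$ iff there is $x\in E$ such that
\[
\forall k\ \exists l\ \bigl(K\in O_l\text{ and }\|x-y_l\|<1/k\bigr)
\quad\text{and}\quad
\forall l\ \bigl(K\in O_l\Rightarrow f(x)\le f(y_l)\bigr).
\]
This is a Borel condition on $(K,x)$, so the set of such $K$ is analytic. Intersecting over the countably many $f\in\mathcal F$, we find that $\{K:K\subset Q\}$ is analytic, contrary to (iii).
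\end{proof}

For Theorem \ref{t:numbers} and Corollary \ref{c:JT} we use the James tree space $JT$. It is the completion of the finitely supported functions on the dyadic tree under the norm
\[
\|x\|=\sup\Bigl(\sum_i\Bigl(\sum_{t\in S_i}x(t)\Bigr)^2\Bigr)^{1/2},
\]
where the supremum runs over finite families of pairwise disjoint segments $S_i$. It is separable and contains no copy of $\ell_1$ \cite{J2,LS}. In a separable Banach space without $\ell_1$, every bounded set is weakly sequentially dense in its weak closure \cite{Ro,BFT}. Hence every coercive s.w.l.s.c function on $JT$ is w.l.s.c.

\begin{proof}[Proof of Theorem \ref{t:numbers}]
(1). Given finitely many functions in $\Gamma(E)$, repeated use of Corollary \ref{c:settle} gives a pair $(F,H)$ that settles all of them. The subspace $H$ has finite codimension, so it is not reflexive. Thus $\tau(E)$ is infinite.

If a countable subfamily of $\Gamma(E)$ tests reflexivity, so does its restriction to any separable subspace. By Theorem \ref{t:convex}, each separable subspace then has the RNP and a separable dual. This is equivalent to the RNP for both $E$ and $E^*$; see \cite{DU}.

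(2). The space $c_0$ fails the RNP, so (1) and Example \ref{ex:c0} apply.

(3). The upper bound comes from \eqref{e:james}. Since $JT$ embeds isometrically in $C[0,1]$, it suffices to prove the last assertion for a family $\mathcal F$ of fewer than $\mathfrak c$ coercive w.l.s.c functions on $JT$. By Lemma \ref{l:countable}, all of them are lower semicontinuous for $\sigma(JT,Z)$, where $Z\subset JT^*$ has cardinality less than $\mathfrak c$.

For an infinite branch $\beta$, let $J_\beta$ be the closed span of the unit vectors $e_t$, $t\in\beta$. These vectors form a monotone basis of $J_\beta$. The basis is boundedly complete, because successive blocks satisfy $\|\sum y_i\|^2\ge\sum\|y_i\|^2$. Hence the closed balls of $J_\beta$ are compact for coordinatewise convergence. The space $J_\beta$ is not reflexive: the $e_t$ tend to zero coordinatewise along $\beta$, while the bounded functional $x\mapsto\sum_{t\in\beta}x(t)$ equals $1$ on each of them.

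For $g\in JT^*$, let $a_\beta(g)$ be the limit, as $n\to\infty$, of the norm of $g$ on the span of those $e_t$, $t\in\beta$, whose level is at least $n$. We recall a standard estimate; compare \cite{LS}. Let $\beta_1,\dots,\beta_k$ be distinct branches, and let $y_i\in J_{\beta_i}$ be supported beyond the level at which these branches have all separated. No segment meets two of the supports, so $\|\sum y_i\|^2\le\sum\|y_i\|^2$. It follows that $\sum_ia_{\beta_i}(g)^2\le\|g\|^2$. Therefore $a_\beta(g)\ne0$ for only countably many $\beta$.

There are $\mathfrak c$ branches, so some $\beta$ satisfies $a_\beta(g)=0$ for all $g\in Z$. On each ball of $J_\beta$, every $g\in Z$ is then a uniform limit of finite combinations of coordinates, and so it is coordinatewise continuous. Consequently, for $f\in\mathcal F$, the sublevel sets of $f|_{J_\beta}$ are coordinatewise compact. Thus every $f\in\mathcal F$ attains its infimum on $J_\beta$.
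\end{proof}

\begin{proof}[Proof of Theorem \ref{t:finite}]
We may assume that $E\ne\{0\}$. Well-order the unit ball of $E^*$. For $x\ne0$, let $g_x$ be the first functional that does not vanish at $x$. Put
\[
D_n=\{x\ne0:g_x(x)\ge1/n\}.
\]
These sets are nonempty, and $E\setminus\{0\}=\bigcup_n(D_n\cup(-D_n))$. If $x,y\in D_n$ and $g$ is the earlier of $g_x$ and $g_y$, then $\|x+y\|\ge g(x+y)\ge1/n$. Hence the function
\[
\phi_n(x)=d(x,-D_n)-d(x,D_n)
\]
has no zero in $D_n\cup(-D_n)$. It is odd and $2$-Lipschitz. Therefore
\[
f(x)=\bigl|\|x\|-1\bigr|+\sum_{n\ge1}2^{-n}|\phi_n(x)|
\]
is coercive, $3$-Lipschitz and strictly positive on $E$.

By compactness, $f$ attains its infimum on each finite dimensional subspace. Let $Y$ be infinite dimensional and let $n\in\N$. The Borsuk--Ulam theorem, applied to the unit sphere of an $(n+1)$-dimensional subspace of $Y$, gives $x\in Y$ with $\|x\|=1$ and $\phi_1(x)=\dots=\phi_n(x)=0$. Then $f(x)\le2^{1-n}$. So $\inf_Yf=0$, and this infimum is not attained.
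\end{proof}

\begin{proof}[Proof of Corollary \ref{c:JT}]
The natural predual of $JT$ has a separable dual. It has the PCP and fails the RNP; see \cite{LS,BR,EW}. Apply (2) of Theorem \ref{t:nonconvex} and Theorem \ref{t:convex} to this space.
\end{proof}

We close with two remarks on the hypotheses.

\begin{rem}
We do not characterize all nonseparable spaces with $\tau(E)\le\aleph_0$. For weakly compactly generated $E$, however, $\tau(E)\le\aleph_0$ iff $E=R\oplus S$, where $R$ is reflexive and $S$ has the RNP and a separable dual.

Indeed, let $(f_n)\subset\Gamma(E)$ test reflexivity. Corollary \ref{c:settle} gives successive refinements $(F_n,H_n)$ that settle $f_n$, so $Y=\bigcap_nH_n$ is reflexive. Countably many functionals separate the points of $E/Y$. Hence its weakly compact sets are metrizable, and $E/Y$, being weakly compactly generated, is separable. Choose a separable subspace of $E$ that is mapped onto $E/Y$. By the theorem of Amir and Lindenstrauss \cite{AL}, it lies in a separable complemented subspace $S$. Then $E/S$ is a quotient of $Y$, hence reflexive, and Theorem \ref{t:convex} applies to $S$.

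Conversely, a bounded subset of $R\oplus S$ is relatively weakly compact iff its projection to $S$ is. So the functions $r+s\mapsto\max\{\|r\|-m,0\}+f_{K,m}(s)$ test reflexivity, where $f_{K,m}$ runs through the functions on $S$ used in the proof of $(1)\Rightarrow(2)$ of Theorem \ref{t:convex}.
\end{rem}

\begin{rem}
In (3) of Theorem \ref{t:nonconvex}, weak compactness cannot be replaced by reflexivity. This follows from Example \ref{ex:c0}, since $c_0$ fails the PCP.

Nor can w.l.s.c be replaced by s.w.l.s.c. In $\ell_1$, which has a nonseparable dual, Schur's theorem makes every continuous function s.w.l.s.c. Let $F_k$ be the span of the first $k$ unit vectors, and put
\[
\psi_j(x)=\sum_{k\ge1}2^{-k}\max\{1/j-d(x,F_k),0\},\qquad j\in\N .
\]
These functions are Lipschitz and strictly positive. If a bounded closed set $C$ is not compact, there is $j$ such that $\sup_{x\in C}d(x,F_k)>1/j$ for all $k$, and then $\inf_C\psi_j=0$. So the sequence $(\psi_j)$ tests weak compactness in $\ell_1$.
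\end{rem}

\end{document}
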